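# Maximizing Information Adoption by Polling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information adoption maximization asks for $k$ seeds that maximize the expected number of adopters in a network with $n$ nodes and $m$ edges. Consider the independent cascade model with monotone submodular adoption functions that can be evaluated in constant time. The main theorem of Jin, Xu, Zhong, Chen, Wang and Liu gives a $(1-1/e-\epsilon)$-approximation with probability at least $1-1/n$ in expected time $O(knm\log n/(OPT\,\epsilon^2))$. We give a short, self-contained proof under two explicit conventions: $n=O(m)$, and the argument of an adoption function is a bit vector of $O(1)$ words. Earlier analyses estimate every seed set accurately and then argue separately that enough samples have been drawn. We replace both steps by one product, which compares a poor seed set directly with an optimal one. The algorithm does not need to know $OPT$. Its time bound includes seed selection and also holds with high probability.

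**Keywords:** Information adoption; Influence maximization; Randomized algorithm; Stopping rule

## 1 Introduction

A user who forwards a message may never act on it, and a user who acts may never forward it. Jin et al. [4] model this by following the Independent Cascade (IC) process with a second stage, in which a node adopts with a probability determined by the active nodes around it. Their main result [4, Theorem 4.3] is a polling algorithm for maximizing the expected number of adopters. It draws random samples, called polls, and runs the greedy algorithm on their sum.

The usual analysis of such an algorithm has two parts. The first uses Chernoff bounds to show that $O(kn\log n/(OPT\,\epsilon^2))$ polls estimate all seed sets accurately. The second shows how to draw that many polls when $OPT$ is unknown. The proof in [4] quotes the first part from [11] and does not address the second. For influence maximization, the second part is the longer and more delicate one [2], and its shortest versions infer the size of $OPT$ from the size of the polls. That inference is not available for adoption.

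**Motivating Example:** *A shop advertises a niche product in a network where messages reach almost everyone, but only ten users have any real interest in buying. Every reverse search is large, which in influence maximization would certify an optimum of order $n$. Yet the optimal adoption is about ten, and nearly all polls carry no information.*

We show that neither part is needed. The algorithm stops once the greedy set has collected a fixed score. To be returned, a poor set must reach that score while keeping up with a $1-1/e$ fraction of the score of an optimal set. These two conditions make a certain product very large, although its factors are independent and have mean at most one. This is unlikely ever to happen, so the number of polls plays no role in the proof of correctness.

The contributions are as follows.

- We prove the approximation guarantee from one product inequality, without Chernoff bounds, estimates of individual seed sets, an estimate of $OPT$, or a lower bound on the number of polls.
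- We obtain the running time claimed in [4] under the conventions of Section 3.3. This includes the cost of seed selection, which is not counted there.
- The same argument gives expected time $O(k(n+m)\log n/\epsilon^2)$ for triggering adoption functions whose triggering sets are nonempty and can be sampled in linear time. This case needs no convention on bit vectors, and it contains all three examples in [4].

## 2 Related Work

The relevant work falls into two groups: analyses of polling, and inequalities for randomly stopped sums.

Kempe et al. [5] introduced the live-edge argument for submodularity, which makes the greedy guarantee of Nemhauser et al. [7] applicable. Polling is due to Borgs et al. [1], who stop after a fixed amount of search work. Tang et al. [11, 10] first compute a lower bound on $OPT$. Chen [2] found that the analysis in [10] applies a fixed-sample bound to a random number of samples, and gave two repairs. Recently, Seddighin [9] and Zhang [15] removed the factor $k$ from the running time for influence maximization; their results concern coverage objectives. The closest algorithm to ours is BCT, by Nguyen et al. [8], which doubles the sample until the coverage of the greedy set passes a threshold. We borrow this stopping rule and give it a different analysis.

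Stopping when a sum reaches a threshold goes back to Dagum et al. [3], who use it to estimate a single mean. The closest argument to ours is that of Koufogiannakis and Young [6, Lemma 10], who compare two stopped sums through a product of the form $(1+\epsilon)^{\sum x_i}(1-\epsilon)^{\sum y_i}$. We also use the classical arguments of Ville [13] and Wald [14], and reprove the cases we need. None of these tools is new. Our observation is that the greedy guarantee and the stopping test are exactly the two inequalities that make such a product large.

## 3 The Framework

This section recalls the problem and its special cases from [4], and then fixes the computational model.

### 3.1 Framework & Maximization Task

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. A *live-edge graph* $g$ keeps each edge $e$ independently with probability $p(e)$. A seed set $S$ activates the set $\mathrm{Active}_g(S)$ of nodes reachable from $S$ in $g$, including $S$ itself.

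Let $U_v$ consist of $v$ and its in-neighbors. Each node has an *adoption function* $f_v:2^{U_v}\to[0,1]$, and the adoption spread is
$$F(S)=\mathbb E_g\sum_{v\in V}f_v\big(U_v\cap \mathrm{Active}_g(S)\big).$$

**Problem 1.** *Given $1\le k\le n$, find a set of $k$ nodes that maximizes $F$.*

We fix $0<\epsilon<1$ and assume $OPT>0$, since otherwise every set is optimal. Table 1 collects the notation.

Table 1: Notation

| Notation | Description |
|---|---|
| $S^*$, $OPT$ | a fixed optimal seed set, and its value $F(S^*)$ |
| $\mu$ | $OPT/n$ |
| $\alpha$ | $1-1/e$ |
| $\delta$ | $\epsilon/2$ |
| $\Lambda$ | the least integer with $(1+\delta^2)^\Lambda\ge 2n^{k+1}$ |

Since $\delta^2/2\le\ln(1+\delta^2)\le1/4$, we have
$$k\le 4\ln(2n^{k+1})\le\Lambda=O(k\log n/\epsilon^2).\tag{3.1}$$

### 3.2 Special Cases

An adoption function is *triggering* if $f_v(A)=\Pr[T_v\cap A\ne\emptyset]$ for some random set $T_v\subseteq U_v$. As noted in [4], influence maximization is the case $T_v=\{v\}$, and information coverage is the case $T_v=U_v$.

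The third example in [4] has a parameter $\theta\in[0,1]$. If $v$ has $\tau\ge1$ in-neighbors, of which $a$ lie in $A$, then
$$f_v(A)=\theta\cdot\mathbf 1[v\in A]+1-\theta^{a/\tau}.$$
This function is triggering too. Put each in-neighbor into $T_v$ independently with probability $1-\theta^{1/\tau}$. If none is chosen, which has probability $\theta$, set $T_v=\{v\}$. In all three examples, $T_v$ is nonempty and can be sampled in $O(|U_v|)$ time.

### 3.3 Computational Model

Arithmetic operations and elementary random draws take unit time. As in [1], we take $n=O(m)$, which holds whenever there are no isolated nodes. For other graphs, read $n+m$ for $m$ in the time bounds.

**Assumption 1.** *Each $f_v$ is monotone and submodular.*

The greedy guarantee in [4] rests on the same hypotheses, except that [4] assumes strict monotonicity. We allow $f_v(\emptyset)>0$.

**Assumption 2.** *A subset of $U_v$ is stored as a bit vector of $O(1)$ words, from which $f_v$ is computed in $O(1)$ time.*

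*Explanation:* This is how we read the constant-time hypothesis of [4, Theorem 4.3]. For bit-vector arguments, the bound on the number of words follows from the hypotheses there. Under strict monotonicity, changing any bit of any argument changes the value, so an evaluation must read its whole argument. In particular, unions and equality tests take $O(1)$ time. Section 4.3 treats longer arguments.

## 4 A Polling Based Algorithm and Its Analysis

We first describe a poll, and then give the algorithm and prove the main theorem. The only result used without proof is that the strongly connected components of a graph can be listed in reverse topological order in linear time [12].

### 4.1 An Unbiased Poll

A *poll* consists of a uniformly random node $v$ and an independent live-edge graph $g$. It defines
$$B(S)=U_v\cap\mathrm{Active}_g(S),\qquad X(S)=f_v(B(S)).$$
This is the estimator of [4].

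**Observation 1.** *The function $X$ takes values in $[0,1]$, is monotone and submodular, and satisfies $\mathbb E X(S)=F(S)/n$.*

*Proof.* The range, monotonicity and mean follow from the definitions. Since $B(S\cup T)=B(S)\cup B(T)$ and $B(S\cap T)\subseteq B(S)\cap B(T)$, Assumption 1 gives
$$X(S)+X(T)\ge f_v(B(S)\cup B(T))+f_v(B(S)\cap B(T))\ge X(S\cup T)+X(S\cap T).\qquad\square$$

Fix an infinite sequence of independent polls, and write $v_i,B_i,X_i$ for the data of the $i$-th. The *score* of $S$ after $t$ polls is
$$W_t(S)=X_1(S)+\dots+X_t(S).$$

### 4.2 Seed Set Selection

**Algorithm 1** Greedy selection with a score threshold

```
1: for t = 2Λ, 4Λ, 8Λ, ... do                    (stage t)
2:     Extend the list of polls to length t, and set S = ∅.
3:     Repeat k times: add to S a node u ∉ S maximizing W_t(S ∪ {u}).
4:     if W_t(S) ≥ Λ then return S.
5: end for
```

We begin with the standard greedy guarantee [7].

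**Observation 2.** *The set $S$ built in stage $t$ satisfies $W_t(S)\ge\alpha W_t(S^*)$.*

*Proof.* The function $W_t$ is monotone and submodular. At each step, the gap $W_t(S^*)-W_t(S)$ is therefore at most the sum of the marginal gains of the nodes of $S^*$, and so at most $k$ times the gain of the chosen node. The final gap is thus at most $(1-1/k)^kW_t(S^*)\le W_t(S^*)/e$. $\square$

Call a set $S$ of $k$ nodes *poor* if $F(S)<(1-\epsilon)\alpha\,OPT$. The next proof is the core of the paper.

**Theorem 4.1.** *Under Assumption 1, Algorithm 1 returns a poor set with probability at most $1/(2n)$.*

*Proof.* Fix a poor set $S$, put $\gamma=(1-\epsilon)\delta$, and consider
$$Z_t=(1+\delta)^{W_t(S)}\,(1-\gamma)^{\alpha W_t(S^*)}.$$
This is a product of $t$ independent positive factors, one for each poll. For $x,y\in[0,1]$, convexity of the exponential gives
$$(1+\delta)^x(1-\gamma)^y\le(1+\delta x)(1-\gamma y)\le1+\delta x-\gamma y.$$
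Taking $x=X_i(S)$ and $y=\alpha X_i(S^*)$ shows that each factor has mean at most
$$1+\frac\delta n\big(F(S)-(1-\epsilon)\alpha\,OPT\big)\le1.$$
Hence $Z_t$ ever reaches $K=2n^{k+1}$ with probability at most $1/K$. Indeed, if we freeze the product when it first reaches $K$, its mean remains at most $1$ at every time $t$. Apply Markov's inequality and let $t\to\infty$.

If $S$ is returned in stage $t$, then $\alpha W_t(S^*)\le W_t(S)$ and $W_t(S)\ge\Lambda$. Since $(1+\delta)(1-\gamma)=1+\delta^2+2\delta^3$, this forces
$$Z_t\ge\big((1+\delta)(1-\gamma)\big)^{W_t(S)}\ge(1+\delta^2)^\Lambda\ge K.$$
So each of the at most $n^k$ poor sets is returned with probability at most $1/(2n^{k+1})$. $\square$

For the running time, we only need to follow the score of $S^*$.

**Theorem 4.2.** *Under Assumption 1, suppose that stage $t$ takes time $O(c_1+\dots+c_t)$, where $c_i\ge1$ is a fixed function of the $i$-th poll. Then Algorithm 1 takes expected time $O(\mathbb E[c_1]\,\Lambda/\mu)$.*

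*Proof.* Let $\sigma$ be the first index with $W_\sigma(S^*)\ge2\Lambda$, or $\infty$ if there is none. The event $\sigma\ge i$ is independent of the $i$-th poll, so
$$\mu\,\mathbb E\sigma=\mathbb E\sum_{i\le\sigma}X_i(S^*)\le2\Lambda+1.$$

Stage $t$ is run only if $W_{t/2}(S^*)<2\Lambda$. For the first stage, this holds because $t/2=\Lambda$. For a later stage, it follows from the failure of the previous test, Observation 2, and $\alpha>1/2$.

Given $i\le t$, fix $t/2-1$ of the first $t/2$ polls, not including the $i$-th. If stage $t$ is run, these polls give $S^*$ a total below $2\Lambda$. That event is independent of $c_i$ and has probability $\Pr[\sigma\ge t/2]$. Summing over $i$ and over the doubling stage sizes $t$, the expected time is at most a constant times
$$\mathbb E[c_1]\sum_t t\,\Pr[t\le2\sigma]\le4\,\mathbb E[c_1]\,\mathbb E\sigma.\qquad\square$$

We can now prove the main theorem of [4].

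**Theorem 4.3.** *In the IC model, under Assumptions 1 and 2 and with $n=O(m)$, Algorithm 1 returns $k$ nodes $S$ with $F(S)\ge(1-1/e-\epsilon)OPT$ with probability at least $1-1/n$. It does not use the value of $OPT$, and its expected running time is*
$$O\!\left(\frac{knm\log n}{OPT\,\epsilon^2}\right).\tag{4.1}$$

*Proof.* We bound the cost of stage $t$. For each new poll, draw $g$ and compute all the sets $B(\{u\})$. This set is constant on a strongly connected component $C$ of $g$. It is the union of $C\cap U_v$ and the sets of the components to which $C$ has an edge. One pass in reverse topological order therefore takes $O(n+m)$ time.

During selection, maintain the sets $B_i(S)$ and the table
$$W_t(S\cup\{u\})=\sum_{i\le t}f_{v_i}\big(B_i(S)\cup B_i(\{u\})\big),\qquad u\in V.$$
Building the table takes $O(nt)$ time. Finding the $k$ maxima and updating the sets $B_i(S)$ takes $O(k(n+t))=O(nt)$ time, because $k\le\min(n,t)$. The $i$-th terms of the table need refreshing, at cost $O(n)$, only when $B_i(S)$ grows. This happens at most $d_i=\min(k,|U_{v_i}|)$ times.

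Thus Theorem 4.2 applies with $c_i=m+nd_i$. Since $v_i$ is uniform, $\mathbb E d_i\le1+m/n$, so $\mathbb E c_i\le n+2m$. Together with (3.1), this gives (4.1). In particular, the algorithm stops almost surely. The approximation guarantee follows from Theorem 4.1 and $(1-\epsilon)\alpha\ge\alpha-\epsilon$. $\square$

### 4.3 Variants

The proof of the main theorem is complete. Observation 2 and Theorems 4.1 and 4.2 use only the properties listed in Observation 1, so they apply to other kinds of polls as well. This gives a version of [4, Theorem 4.4], with explicit conditions on the triggering sets.

**Theorem 4.4.** *In the IC model, suppose that each $f_v$ is triggering, with a nonempty set $T_v$ that can be sampled in $O(|U_v|)$ time. Then, without Assumption 2, the approximation guarantee of Theorem 4.3 is achieved in expected time $O(k(n+m)\log n/\epsilon^2)$.*

*Proof.* Let a poll also draw $T_v$, and let $R$ be the set of nodes that reach $T_v$ in $g$. Then $X(S)=\mathbf 1[S\cap R\ne\emptyset]$ has the properties in Observation 1. A backward search that tosses coins only for the edges it meets finds $R$ in time $O(c)$, where
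$$c=|U_v|+\sum_{u\in R}|U_u|.$$

For selection, follow [1] and keep the nodes of $\bigcup_iR_i$ in buckets, indexed by the number of uncovered sets that contain them. Each incidence causes at most one decrement, and the largest count never rises. After a single $O(n)$ initialization, selection in stage $t$ therefore takes $O(k+\sum_i|R_i|)=O(\sum_ic_i)$ time.

Finally, $\Pr[u\in R]=F(\{u\})/n\le\mu$. Summing over $u$ gives $1\le\mathbb E|R|\le n\mu$. Hence $\mathbb E c\le(n+m)(1/n+\mu)\le2(n+m)\mu$, and Theorem 4.2 gives the bound. $\square$

The time guarantee in [4] is described as an expected time. It also holds with high probability.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.3, with probability at least $1-1/n$, Algorithm 1 both stops within time (4.1) and returns a $(1-1/e-\epsilon)$-approximation.*

*Proof.* For a random variable $Y\in[0,1]$, convexity gives $\mathbb E2^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb E2^{Y}\le e^{\mathbb EY}$.

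Let $M$ be the first stage size that is at least $4\Lambda/\mu$, so $M<8\Lambda/\mu$. The algorithm continues beyond stage $M$ only if $W_M(S^*)<2\Lambda$. By Markov's inequality and (3.1), this has probability at most
$$4^\Lambda e^{-\mu M/2}\le(4/e^2)^\Lambda\le e^{-\Lambda/2}\le1/(4n).$$

Put $D=1+m/n$. Taking $Y=d_i/k$ gives
$$\Pr[d_1+\dots+d_t>3Dt]\le(e/8)^{Dt/k}\le e^{-t/k}.$$
The stage sizes are distinct multiples of $2\Lambda\ge8k\ln n$, so these probabilities sum to at most $\sum_{j\ge1}n^{-8j}\le1/(4n)$.

Outside these events, the total time is $O(M(n+m))$, which is (4.1). Adding the failure probability $1/(2n)$ from Theorem 4.1 finishes the proof. $\square$

If $OPT$ is supplied, as the sample size in [4] presupposes, then cutting the algorithm off at this time makes (4.1) a worst-case bound.

**Remark (long arguments).** In place of Assumption 2, suppose that $f_v$ has an evaluator that is initialized in $O(|U_v|)$ time and supports insertion and evaluation in $O(1)$ time. Compute the sets $B(\{u\})$ by $|U_v|$ backward searches in $g$. For each poll and each $u$, keep an evaluator for $B(S)\cup B(\{u\})$; it receives $O(|U_v|)$ insertions in a stage. Theorem 4.2 then applies with $c=m+|U_v|(n+|E(g)|)$.

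Since $v$ and $g$ are independent, the expected time is (4.1) multiplied by $1+\frac1n\sum_ep(e)$. This factor is at most $2$ for the probabilities $p(u,v)=1/\mathrm{indegree}(v)$ used in the experiments of [4]. We do not remove it for arbitrary probabilities in this alternative model.

## 5 Comparison with Earlier Proofs

Table 2 lists the probabilistic steps of the analyses discussed above. Apart from [4] and this paper, they were written for influence maximization.

Table 2: Structure of the proofs

| Analysis | From samples to true values | Why there are enough samples |
|---|---|---|
| Jin et al. [4] | quoted from [11] | not addressed; the count depends on $OPT$ |
| Borgs et al. [1]; Seddighin [9, Section 4] | two-sided tail bounds for all seed sets | a lemma relating search cost to $OPT$; constant success probability before amplification |
| Tang et al. [11]; Zhang [15] | two-sided tail bounds for all seed sets | a separate estimation phase with its own analysis |
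| Tang et al. [10], as repaired in [2] | upper and lower martingale tail bounds | a search for a lower bound on $OPT$, then fresh samples or a union bound over sample counts |
| This paper | one product for each poor set | not needed |

If $OPT$ is given and Chernoff bounds are quoted, the classical fixed-sample argument is also short. Theorem 4.1 takes about as much work as deriving one tail of one Chernoff bound. It replaces both tails, the chain of inequalities that transfers the greedy guarantee to $F$, and the whole last column of the table. Because it holds at all times at once, reusing polls does not cause the difficulty identified in [2].

## 6 Conclusion

We have given a short proof of the main theorem of Jin et al., under the conventions of Section 3.3. Correctness comes from a single product that compares a poor seed set with an optimal one. The running time comes from following the score of the optimal set and counting how often a poll can change during selection. The probabilistic arguments use no property of graphs, so they apply to any objective that is the mean of a samplable random monotone submodular function with values in $[0,1]$.
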